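# Sharp Regularity and Temperature Thresholds for Scaling Limits of Stochastic Iterative Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Run for a fixed number of epochs on $n$ observations with step size of order $1/n$, stochastic gradient descent (SGD) and stochastic gradient Langevin dynamics (SGLD) have an Ornstein–Uhlenbeck scaling limit. Existing proofs treat the two algorithms together and assume polynomial moments for higher derivatives of the loss. We determine how far these assumptions can be weakened, and find that the answer separates the algorithms. SGLD needs no smoothness, convexity or entropy condition on the individual losses, in any dimension. SGD needs a logarithmic moment of the curvature: any order above one suffices, and no order below one does. For bounded gradients that are mean-square Lipschitz at the optimum, the limit is guaranteed if and only if the inverse temperature satisfies $\log\beta=o(\sqrt n\log n)$. Both lower bounds come from a smooth univariate loss that makes the iterate memorize the sample. We also find the exact error rate of SGLD for rough losses. For a quantile it is $n^{-1/4}$, and no Gaussian process gives a better rate.

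## 1. Introduction

Let $X,X_1,X_2,\dots$ be independent and identically distributed observations. Let $\psi(\theta,x)\in\mathbb R^d$ be the negative gradient, or a negative subgradient, of the loss of $\theta\in\mathbb R^d$ at $x$. Given a step size $h$, a batch size $b$ and an inverse temperature $\beta\in(0,\infty]$, consider the recursion

$$
\theta_{k+1}=\theta_k+\frac hb\sum_{j=1}^b\psi(\theta_k,X_{I(k,j)})+\sqrt{\frac{2h}{\beta}}\,\xi_k .\tag{1}
$$

The indices $I(k,j)$ are uniform on $\{1,\dots,n\}$, the $\xi_k$ are standard Gaussian, and all are independent. This is SGLD when $\beta<\infty$ and SGD when $\beta=\infty$.

For uncertainty quantification one takes $h\asymp b/n$. The rescaled path is then approximated by an Ornstein–Uhlenbeck (OU) process, conditionally on the data. Since observations are reused, the current iterate depends on the observation at which the next gradient is evaluated. We ask what is needed to make this dependence harmless.

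### 1.1. Related Work

Negrea et al. (2022) proved the OU limit in this regime, in probability over the data, for twice differentiable losses under polynomial moment conditions on the Hessian. Wang et al. (2025) made it quantitative for $d=1$. For fixed batch size and number of epochs, their bound for smooth path functionals has order $\sqrt{\log n/n}$, with a constant polynomial in second- and third-order smoothness parameters. In their Section 5.2 they deduce almost sure convergence when the suprema of the first three derivatives of the loss have moments of orders $8$, $18$ and more than $6$.

More is known when each step uses a fresh observation (Kushner and Yin, 2003). Keslin and Wu (2026) give strong OU approximations for strongly convex objectives. Flamand and Brunel (2026) allow nonsmooth convex losses, and Wei et al. (2025) study quantiles. Data reuse does not arise in these works.

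Several of our ideas have antecedents. The occupation inequality in Section 4 adapts the convexity argument of Krylov (1980, Chapter 2). The proof of Theorem 3.2(a) follows the information bounds of Russo and Zou (2016) and Xu and Raginsky (2017). Storing data in the iterate is a known device in high-dimensional constructions (Abbe et al., 2021; Vansover-Hager, Koren and Livni, 2025). The exponent $1/4$ is familiar from the Bahadur remainder (Kiefer, 1967) and the bootstrap of a quantile, where a Brownian correction also appears (Falk and Reiss, 1989).

### 1.2. Our Contribution

We prove four results, which to our knowledge are new.

1. For SGLD with $\beta\asymp n$, the OU limit needs only that the gradient be locally bounded, mean-square continuous at the optimum, and differentiable there in expectation.
2. For SGD this is false, even for infinitely differentiable losses. The critical condition is one logarithmic moment of the curvature.
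3. The transition between these behaviors occurs at $\log\beta\asymp\sqrt n\log n$.
4. If the mean-square modulus of the gradient is $t^\gamma$ with $\gamma<1$, the error of SGLD is $O_P(n^{-\gamma/2})$. For every such $\gamma$ there are models in which no Gaussian process does better.

The smoothness assumptions of Wang et al. can therefore be removed for SGLD, at a necessary cost in the rate, but they cannot be removed for SGD.

### 1.3. Paper Structure

Section 2 reduces the problem to estimates for an occupation measure. Section 3 states the results. Section 4 proves the sufficient conditions, and Section 5 constructs the counterexample. The appendices contain the proofs for Section 2 and the proof of the error rates.

## 2. Approach

### 2.1. The Statistical Setting

A *model* consists of the law of $X$ and a jointly measurable $\psi$. We place the population optimum at the origin, so that $\mathbb E\psi(0,X)=0$. Let $\Omega=\operatorname{Cov}\psi(0,X)$, assumed finite, and let $-\Sigma$ be the derivative of $\theta\mapsto\mathbb E\psi(\theta,X)$ at $0$.

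Fix the batch size $b$ and the number of epochs $m>0$. Set

$$
h=b/n,\qquad \alpha=\lfloor m/h\rfloor,\qquad \tau_n=n/\beta_n\to\tau\in[0,\infty).
$$

For constant $\tau_n$, this is the statistical setting of Wang et al., with their step-size constant absorbed into $\psi$ and $\beta$. Let $y_k=\sqrt n\,\theta_k$ and $Y_t=y_{\lfloor t/h\rfloor}$ for $t\in[0,m]$. The initial point may be any function of the data with $y_0=O_P(1)$.

With $\Delta_n=n^{-1/2}\sum_{i\le n}\psi(0,X_i)$ and $A=\Omega+2\tau I$, the target process is

$$
dZ_t=(\Delta_n-\Sigma Z_t)\,dt+A^{1/2}dW_t,\qquad Z_0=y_0 .
$$

When $\Sigma$ is invertible, its center is $\hat y=\Sigma^{-1}\Delta_n$. In regular models, $\hat y$ is the rescaled empirical optimum up to $o_P(1)$.

We write $\|\cdot\|$ for the supremum norm of a path, $\|\cdot\|_q$ for the Lebesgue $L^q$ norm, and $\mathbb P^X,\mathbb E^X$ for conditioning on the data. All distances are between conditional laws. The bounded Wasserstein distance $d_{BW}$ uses test functionals that are bounded by $1$ and $1$-Lipschitz for $\|\cdot\|$. We say that **the OU limit holds** if $d_{BW}(Y,Z)\to0$ in probability. Constants $C$ never depend on $n$ or on the data.

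### 2.2. Comparison Processes and the Occupation Measure

Define the remainder and its mean-square modulus by

$$
r(\theta,x)=\psi(\theta,x)-\psi(0,x)+\Sigma\theta,\qquad 
\omega(t)^2=\sup_{|\theta|\le t}\mathbb E|r(\theta,X)|^2 .
$$

Then (1) becomes

$$
y_{k+1}=y_k+h(\Delta_n-\Sigma y_k)+(U_{k+1}-U_k)+\frac1{\sqrt n}\sum_{j=1}^b r\Big(\frac{y_k}{\sqrt n},X_{I(k,j)}\Big),\tag{2}
$$

where $U_0=0$ and

$$
U_{k+1}-U_k=\frac1{\sqrt n}\sum_{j=1}^b\psi(0,X_{I(k,j)})-h\Delta_n+\sqrt{2h\tau_n}\,\xi_k .
$$

We use two comparison chains, with the same initial point and the same randomness. The *linear chain* $z_k$, with path $\mathcal Z$, is obtained by deleting $r$ from (2).

**Lemma 2.1.** *We have $Q:=1+|\Delta_n|+\mathbb E^X\|\mathcal Z\|=O_P(1)$, and $d_{BW}(\mathcal Z,Z)\to0$ in probability. If $\psi(0,\cdot)$ is bounded and $\tau_n=\tau>0$, then for every $\gamma<1$,*

$$
d_{BW}(\mathcal Z,Z)=O_P(n^{-\gamma/2}),\qquad \mathbb E^X\|\mathcal Z\|^6=O_P(1),\qquad \mathbb P^X\big(\|\mathcal Z\|>\tfrac12\log n\big)=O_P(1/n).
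$$

For $2\le R\le\sqrt n$ and $0<\epsilon\le1$, the *truncated chain* $\tilde y_k$, with path $\tilde Y$, uses the remainder

$$
\tilde r(y,x)=r(y/\sqrt n,x)\,\mathbf 1\{|y|\le R,\ |r(y/\sqrt n,x)|\le\epsilon\sqrt n\}.
$$

Its *occupation measure* is $\nu(f)=h\sum_{k=1}^{\alpha-1}\mathbb E^Xf(\tilde y_k)$. We integrate three functions against it, each supported in the ball $B_R$:

$$
\rho(y)=\frac1{\sqrt n}\sum_{i\le n}\tilde r(y,X_i),\qquad v(y)=\frac1n\sum_{i\le n}|\tilde r(y,X_i)|^2,
$$

$$
N(y)=\mathbf 1\{|y|\le R\}\,\#\{i\le n:|r(y/\sqrt n,X_i)|>\epsilon\sqrt n\}.
$$

**Lemma 2.2.** *Let $\mathcal E=\epsilon+\nu(|\rho|)+\nu(v)^{1/2}$. With $C$ independent of $R$ and $\epsilon$,*

$$
\mathbb E^X\|\tilde Y-\mathcal Z\|\le C\mathcal E,\qquad
\mathbb P^X(Y\ne\tilde Y)\le\mathbb P^X(\|\mathcal Z\|>R/2)+\frac{C\mathcal E}R+\nu(N)+hN(y_0).
$$

*Consequently, the OU limit holds if, for each fixed $R$, there is a sequence $\epsilon=\epsilon_n$ for which $\mathcal E$, $\nu(N)$ and $hN(y_0)$ tend to zero in probability.*

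At a fixed $y$, the functions $\rho$, $v$ and $N$ are small sums of independent terms. The question is whether the chain can find the exceptional points at which they are large.

## 3. Thresholds and Error Bounds for the Ornstein–Uhlenbeck Limit

### 3.1. Assumptions

**Assumption 1** (Regularity at the optimum). There is a finite measurable function $F$ with $|\psi(\theta,x)|\le F(x)$ for $|\theta|\le1$. Moreover, $\mathbb E|\psi(0,X)|^2<\infty$, $\mathbb Er(\theta,X)=o(|\theta|)$, and $\omega(t)\to0$ as $t\to0$.

No moment of $F$ is required. The next two assumptions are used only for rates.

**Assumption 2** (Polynomial modulus). The envelope $F$ is bounded, $\mathbb Er(\theta,X)=O(|\theta|^2)$, and $\omega(t)=O(t^\gamma)$ for some $\gamma\in(0,1)$.

**Assumption 3** (Exact roughness). We have $d=1$, $\Sigma>0$ and $\operatorname{Var}\psi(\theta,X)=\Omega+O(|\theta|)$. For some $c_\star>0$ and all $y,y'$,

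$$
\lim_{t\downarrow0}t^{-2\gamma}\,\mathbb E|\psi(ty,X)-\psi(ty',X)|^2=c_\star|y-y'|^{2\gamma}.
$$

**Example.**

*Quantile regression.* Let $X=(\mathsf u,\mathsf v)$ and $\psi=(q-\mathbf 1\{\mathsf v<\mathsf u^\top\theta\})\mathsf u$, with $\mathsf u$ bounded. Suppose that, given $\mathsf u$, the response $\mathsf v$ has $q$-quantile $0$ and a density $f_{\mathsf u}$ that is bounded and Lipschitz uniformly in $\mathsf u$. Assumptions 1 and 2 hold with $\gamma=1/2$. If $d=1$ and $c_\star=\mathbb E[|\mathsf u|^3f_{\mathsf u}(0)]>0$, so does Assumption 3.

*Heavy-tailed curvature.* Let $\psi=\sin(\lambda\theta+\phi)-\theta$, where $\phi$ is uniform on $[0,2\pi]$ and $\lambda$ is an independent standard symmetric stable variable of index $2\gamma$. The sine term has mean-square increments $1-e^{-|\theta-\theta'|^{2\gamma}}$, so all three assumptions hold. Each loss is smooth, and its maximal curvature has moments of all orders below $2\gamma$.

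### 3.2. Thresholds

**Theorem 3.1** (SGLD). *If $\tau>0$, the OU limit holds for every model satisfying Assumption 1.*

**Theorem 3.2** (Critical temperature). *Let $\mathcal M$ be the class of models satisfying Assumption 1 with $F$ bounded and $\omega(t)=O(t)$.*

*(a) If $\log\beta_n=o(\sqrt n\log n)$, the OU limit holds for every model in $\mathcal M$.*

*(b) Otherwise, there is a model in $\mathcal M$, with $d=1$ and $C^\infty$ losses, for which it fails when $b=1$ and $y_0=\hat y$, for every $m>0$.*

**Theorem 3.3** (Critical moment for SGD). *Let $L(x)$ be the Lipschitz constant of $\psi(\cdot,x)$ on the unit ball. Consider the condition*

$$
\mathbb E\big[F(X)^2\log^p(2+L(X))\big]<\infty.\tag{3}
$$

*(a) Under Assumption 1 and (3) for some $p>1$, the OU limit holds. This includes the case $\beta=\infty$.*

*(b) There is a model in $\mathcal M$, with $d=1$ and $C^\infty$ losses, that satisfies (3) for every $p<1$ and has the following property. For SGD with $b=1$ and $y_0=\hat y$, and every $m>0$, we have $Y_m\to+\infty$ in probability along a subsequence of sample sizes.*

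**Remark** (Interpretation of the thresholds). Biasing the gradients of $\sqrt n$ observations by a constant changes the rescaled drift by a constant. Recording which observations these are takes about $\sqrt n\log n$ bits, whereas the injected noise leaves about $\log\beta$ reliable bits in the iterate.

Thus noise with $\beta=n^{10}$ does not appear in the limiting equation, but it can decide whether the equation is valid. The counterexample requires arithmetic of growing precision, so it restricts possible theorems about (1) rather than predicting floating-point behavior.

### 3.3. Error Bounds

Wang et al. also use the Lévy–Prokhorov distance $d_{LP}$ and the distance $d_M$ generated by the smooth functionals of Barbour (1990). Our lower bound applies to all three distances. It uses only that each controls, up to a numerical factor, the characteristic function of the endpoint at frequencies $1$ and $2$.

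**Theorem 3.4** (Exact rate). *Let $\tau_n=\tau>0$, and suppose that Assumptions 1 and 2 hold.*

*(a) We have $d_{BW}(Y,Z)=O_P(n^{-\gamma/2})$.*

*(b) Suppose also that Assumption 3 holds and $y_0=\hat y+o_P(1)$. There are functions $\Gamma_n$ of the data, converging in law to a nondegenerate centered normal variable, such that*

$$
\min\{d_M,d_{BW},d_{LP}\}(Y,G)\ge n^{-\gamma/2}|\Gamma_n|
$$

*for every Gaussian process $G$, even one whose law is chosen using the data.*

**Remark** (Interpretation of Theorem 3.4). For SGLD started at a sample quantile, the exact rate is $n^{-1/4}$. Changing the center or the coefficients of the OU process cannot restore the rate of Wang et al.

For smooth losses with $F$ bounded, a curvature moment $\mathbb EL^c<\infty$ with $0<c<2$ gives $\omega(t)^2\le C\,\mathbb E\min(1,Lt)^2+Ct^2=O(t^c)$. With the mean condition of Assumption 2, the rate is then $n^{-c/4}$. The second example, with $2\gamma$ slightly above $c$, shows that this exponent is optimal.

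**Remark** (Scope). Our positive results hold in probability over the data, for fixed $b$ and $m$. We do not prove almost sure versions. The counterexample excludes both modes of convergence. The endpoint $p=1$ of Theorem 3.3 remains undecided.

## 4. An Occupation Inequality and the Sufficient Conditions

### 4.1. The Occupation Inequality

The following inequality places no continuity or boundedness condition on the minibatch noise.

**Proposition 4.1.** *Let $x_0\in\mathbb R^d$ be deterministic, and let*

$$
x_{k+1}=x_k+a_k+D_k+\sigma\xi_k
$$

*be adapted to $(\mathcal F_k)$, with $\sigma>0$. Suppose that $a_k$ is integrable and $\mathcal F_k$-measurable, that $\mathbb E[D_k\mid\mathcal F_k]=0$, and that $\xi_k$ is standard Gaussian and independent of $(\mathcal F_k,D_k)$. Then, for every measurable $f\ge0$,*

$$
\sigma^2\sum_{k=1}^\alpha\mathbb Ef(x_k)\le C_d\|f\|_d\Big(\mathbb E|x_\alpha-x_0|+\sum_{k<\alpha}\mathbb E|a_k|\Big).
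$$

*Proof.* We may assume that $0<\|f\|_d<\infty$. Write $P_tf(x)=\mathbb Ef(x+\sqrt t\,\xi_0)$ and $g=P_{\sigma^2/2}f$. Then $g>0$ and $\|g\|_d\le\|f\|_d$. Choose $\ell\le C_d\|f\|_d$ so that the ball $B_\ell$ has volume $\int g^d$.

By the Brenier–McCann theorem (McCann, 1995), there is a convex function $u$ whose gradient transports $g^d\,dx$ to Lebesgue measure on $B_\ell$. Its Alexandrov Hessian satisfies $\det D^2u=g^d$ almost everywhere (McCann, 1997, Theorem 4.4). Since $g>0$, the function $u$ is finite and $\ell$-Lipschitz on $\mathbb R^d$.

The singular part of its distributional Hessian is positive semidefinite. The arithmetic–geometric mean inequality therefore gives $\Delta u\ge d\cdot g$ as measures. Comparing heat kernels gives $P_tf\ge(2/3)^{d/2}P_{\sigma^2}f$ for $\sigma^2\le t\le3\sigma^2/2$. Hence

$$
P_{\sigma^2}u-u=\frac12\int_0^{\sigma^2}P_t\Delta u\,dt
\ge\frac d2\int_{\sigma^2/2}^{\sigma^2}P_{t+\sigma^2/2}f\,dt
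\ge c_d\,\sigma^2P_{\sigma^2}f .
$$

Evaluate this at $x_k+a_k+D_k$ and take expectations. Conditional Jensen's inequality removes $D_k$, and the Lipschitz bound removes $a_k$. We obtain

$$
\mathbb Eu(x_{k+1})\ge\mathbb Eu(x_k)-\ell\,\mathbb E|a_k|+c_d\,\sigma^2\,\mathbb Ef(x_{k+1}).
$$

Sum over $k$ and use $u(x_\alpha)-u(x_0)\le\ell|x_\alpha-x_0|$. ∎

### 4.2. Proof of Theorem 3.1

Apply Proposition 4.1 to the truncated chain, conditionally on the data, with

$$
\sigma^2=2h\tau_n,\qquad a_k=h\{\Delta_n-\Sigma\tilde y_k+\rho(\tilde y_k)\}.
$$

Since $h|\rho(y_0)|\le b\epsilon$ and $\tau>0$, Lemma 2.2 gives

$$
\nu(f)\le C(Q+\mathcal E)\|f\|_d\qquad\text{for all }f\ge0.\tag{4}
$$

Put $e_n=\|\rho\|_d+\|v\|_d^{1/2}$. Taking $f=|\rho|$ and $f=v$ in (4), and using $Q\ge1$, yields $\mathcal E\le\epsilon+Ce_n(Q+\mathcal E)$. Truncation makes $\mathcal E$ finite, so

$$
\mathcal E\le2\epsilon+2CQe_n\qquad\text{whenever }Ce_n\le1/2.\tag{5}
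$$

For fixed $y$, the summands of $\rho(y)$ are independent and bounded by $\epsilon$. Those of $v(y)$ lie in $[0,\epsilon^2]$. Bernstein's inequality gives, for every $q\ge1$,

$$
\|\rho(y)-\mathbb E\rho(y)\|_{L^q(\mathbb P)}+\|v(y)\|_{L^q(\mathbb P)}^{1/2}\le C_q\{\omega(|y|/\sqrt n)+\epsilon\}.\tag{6}
$$

Fix $R$ and set

$$
\omega_n=\omega(R/\sqrt n),\qquad \eta_n=\sqrt n\sup_{|y|\le R}|\mathbb Er(y/\sqrt n,X)|,\qquad \epsilon=\omega_n^{1/2}+n^{-1/4}.
$$

All three tend to zero. We have $|\mathbb E\rho(y)|\le\eta_n+\omega_n^2/\epsilon$, and $N(y)$ is binomial with mean at most $\omega_n^2/\epsilon^2\le\omega_n$. Together with (6), this shows that the $d$th moments of $|\rho(y)|$, $v(y)$ and $N(y)$ tend to zero uniformly on $B_R$.

By Fubini's theorem, $e_n$ and $\|N\|_d$ tend to zero in probability. By (5) and (4), so do $\mathcal E$ and $\nu(N)$. Finally, $|r|\le\bar F:=2F+\|\Sigma\|$ on the unit ball, and thus

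$$
\mathbb E[hN(y_0)]\le b\,\mathbb P(\bar F(X)>n^{1/4})\to0 .
$$

Lemma 2.2 applies. ∎

### 4.3. Proof of Theorem 3.2(a)

Fix $R$, on which constants may now depend. Let $\bar r\ge1$ bound $\bar F$, and take $\epsilon=\bar r/\sqrt n$. Then $N=0$ and the truncation is only spatial.

For $k\ge1$, the last Gaussian step ensures that $\tilde y_k$ has conditional density at most $C\beta_n^{d/2}$ given the data. For any data-dependent $f\ge0$ supported in $B_R$, Jensen's inequality gives

$$
\mathbb Ef(\tilde y_k)\le\log\Big(1+C\beta_n^{d/2}\sup_{|y|\le R}\mathbb Ee^{f(y)}\Big).\tag{7}
$$

For $|\zeta|\le\bar r$ and $\lambda>0$, we have $e^{\lambda\zeta}\le1+\lambda\zeta+\zeta^2e^{\lambda\bar r}/\bar r^2$. Take $\lambda=(\log n)/(2\bar r)$ and note that $n\omega_n^2\le C$. Each coordinate $\rho_l$ then satisfies

$$
\mathbb E\exp\{\lambda\sqrt n\,|\rho_l(y)|\}\le2\exp\{\lambda\sqrt n\,\eta_n+C\sqrt n\}.
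$$

Also, $\mathbb E\exp\{nv(y)/\bar r^2\}\le\exp\{2n\omega_n^2\}\le C$. Substitution in (7) yields

$$
\mathbb E\nu(|\rho|)\le C\Big(\frac{\log\beta_n}{\sqrt n\log n}+\eta_n+\frac1{\log n}\Big),\qquad
\mathbb E\nu(v)\le C\,\frac{\log\beta_n}{n}.
$$

Both bounds tend to zero, and Lemma 2.2 applies. ∎

### 4.4. Proof of Theorem 3.3(a)

Condition (3) implies $\mathbb EF^2<\infty$. Choose $\epsilon\to0$ slowly enough that $n\mathbb P(\bar F>\epsilon\sqrt n)\to0$. With probability tending to one, $N=0$ and the truncation is only spatial. For small $\delta$,

$$
\mathbb E\min(2F,L\delta)^2\le\delta+4\,\mathbb E[F^2;L>\delta^{-1/2}]\le C\log^{-p}(1/\delta).\tag{8}
$$

Taking $\delta=R/\sqrt n$ shows that $\mathbb E\sup_yv(y)\to0$.

Now take a $\delta$-net of the unit ball, and at each of its points form the bracket $\psi_l(\theta,\cdot)\pm\min(2F,L\delta)$. By (8), the $L^2$ bracketing numbers of $\{\psi_l(\theta,\cdot):|\theta|\le1\}$ satisfy $\log N_{[\,]}(u)\le Cu^{-2/p}$.

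Ossiander's (1987) theorem states that the empirical process is asymptotically equicontinuous in the $L^2$ metric whenever $\int_0^1\sqrt{\log N_{[\,]}(u)}\,du<\infty$. This holds because $p>1$. As $\omega_n,\eta_n\to0$, it follows that $\sup_y|\rho(y)|\to0$ in probability. The measure $\nu$ has mass at most $m$, so Lemma 2.2 applies. ∎

## 5. A Smooth Loss That Memorizes the Sample

Define

$$
\kappa_n=\min\Big\{\sqrt{\log n},\ \frac{\log\beta_n}{50\sqrt n\log n}\Big\}.
$$

**Proposition 5.1.** *Suppose that $\kappa_n\ge\kappa_0>0$ infinitely often. There are a univariate model and an infinite set $\mathcal N$ of such $n$ with the following properties.*

1. *Each $\psi(\cdot,x)$ is $C^\infty$. Moreover, $|\psi(\theta,x)+\theta|\le3$, $\mathbb E\psi(\theta,X)=-\theta$, $\Omega=1$ and $\omega(t)=O(t)$.*
2. *For all $l\ge1$ and $p<1$, $\mathbb E\log^p(2+\sup_\theta|\partial_\theta^l\psi(\theta,X)|)<\infty$.*
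3. *With probability tending to one along $\mathcal N$, the point $\hat\theta=\hat y/\sqrt n$ is a local minimizer of the empirical loss, near which every sampled loss is exactly quadratic with unit curvature.*
4. *If $b=1$ and $\theta_0=\hat\theta$, then for every $m>0$,*
$$
\mathbb P\big(Y_m\ge\mathcal Z_m+c_m\kappa_n\big)\to1\quad\text{along }\mathcal N,\qquad c_m=me^{-2m}/30 .
$$

*Proof of Theorems 3.2(b) and 3.3(b).* Here $Z_m-\hat y$ has a fixed centered normal law, so $\mathbb E^X\tanh(Z_m-\hat y)=0$. By item 4 and Lemma 2.1,

$$
\mathbb E^X\tanh(Y_m-\hat y)\ge\mathbb E^X\tanh(Z_m-\hat y+c_m\kappa_0)-o_P(1)
$$

along $\mathcal N$. The first term on the right is a positive constant, so the OU limit fails. For SGD, $\kappa_n=\sqrt{\log n}$, and item 4 gives $Y_m\to+\infty$. ∎

The model is a perturbation of mean estimation. About $\sqrt n\log n$ sampled observations carry a label. When one is drawn, it writes its label into the low-order digits of the iterate. If it finds its label already there, it pushes the iterate to the right. A fresh observation almost never finds its label, so the pushes are nearly invisible in the population.

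### 5.1. Encoding Sets of Labels

Fix $n$ with $\kappa_n\ge\kappa_0$, sufficiently large in terms of $\kappa_0$. Set

$$
\pi_n=\frac{\log n}{\sqrt n},\quad V=\lceil\kappa_n\sqrt n\rceil,\quad K=3\lceil4\sqrt n\rceil,\quad H=e^{8\kappa_n\sqrt n\log n},\quad\delta=H^{-3}.
$$

Let $\mathcal A_n$ be a set of $n^7$ labels. A *memory* is a subset $S\subset\mathcal A_n$ with $|S|\le V$. Let $\mathcal G=n^{-7}\mathbb Z\cap[-1,1]$.

The unperturbed updates are $T_s(\theta)=(1-1/n)\theta+s/n$ for $s=\pm1$. For a word $\mathbf s$ of at most $K$ signs, possibly empty, write $T_{\mathbf s}$ for the composition. It is affine with slope in $[1/2,1]$. The number of triples $(S,g,\mathbf s)$ with $g\in\mathcal G$ is at most

$$
(n^7+1)^V\cdot3n^7\cdot2^{K+1}\le H .
$$

**Lemma 5.2.** *There are points $c(S,g)\in[g,g+n^{-7}]$, with $c(\varnothing,g)=g$, such that*

$$
|T_{\mathbf s}c(S,g)-T_{\mathbf s'}c(S',g')|>4\delta\qquad\text{whenever }S\ne S'.
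$$

*Proof.* For $S\ne\varnothing$, choose the points independently and uniformly in their intervals. In any pair with $S\ne S'$, one point is uniform and independent of the other. A given inequality thus fails with probability at most $16\delta n^7$. Since $16H^2\delta n^7<1$, some choice satisfies them all. ∎

Take the union of the open $2\delta$-neighborhoods of all points $T_{\mathbf s}c(S,g)$, and call its connected components *cells*. By Lemma 5.2, each cell $J$ belongs to a single memory $S_J$. Its length is at most $4\delta H\le n^{-7}$.

Call a cell *active* if it contains a point $\theta$ with

$$
|\theta|\le1/2,\qquad \operatorname{dist}(\theta,n^{-1}\mathbb Z)\ge n^{-3}.
$$

For each active cell choose $g_J\in\mathcal G$ within $n^{-7}$ of $J$. Choose also $\chi_J\in C_c^\infty(J)$ with values in $[0,1]$, equal to $1$ at distance at least $\delta$ from $J^c$, and with $|\chi_J^{(l)}|\le C_l\delta^{-l}$.

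For $a\in\mathcal A_n$, let $S^a=S\cup\{a\}$ if $|S|<V$, and let $S^a=S$ otherwise. Define

$$
r(\theta,a)=(n-1)\sum_{J\text{ active}}\chi_J(\theta)\Big\{c\Big(S_J^a,\ g_J+\tfrac1n\mathbf 1\{a\in S_J\}\Big)-\theta\Big\}.\tag{9}
$$

This function is smooth, and it vanishes within $n^{-3}/2$ of $n^{-1}\mathbb Z$. On an active cell $J$,

$$
\big|r(\theta,a)-(1-1/n)\chi_J(\theta)\mathbf 1\{a\in S_J\}\big|\le3n^{-6}.\tag{10}
$$

Give each label in $\mathcal A_n$ probability $\pi_nn^{-7}$. Add one label $*_n$ of probability $n^{-2}$, and set

$$
r(\theta,*_n)=-n^2\,\pi_nn^{-7}\sum_{a\in\mathcal A_n}r(\theta,a).
$$

We call $\mathcal A_n\cup\{*_n\}$ *level $n$*. By (10), $|r(\theta,*_n)|\le n^{-4}$. At every $\theta$, level $n$ contributes zero to $\mathbb Er$ and at most $2n^{-6}$ to $\mathbb Er^2$.

### 5.2. The Model

Choose $\mathcal N=\{n_1<n_2<\cdots\}$ among the admissible $n$, with $n_1$ large and $n_{j+1}\ge n_j^{16}$. An observation is $X=(s,a)$, where $s$ is a uniform sign and $a$ is an independent label. The levels $n\in\mathcal N$ are disjoint and have the probabilities just given. The remaining mass goes to a label for which $r\equiv0$. Set

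$$
\psi(\theta,(s,a))=s-\theta+r(\theta,a).
$$

Since $r(0,a)=0$ and $\mathbb Er=0$, we have $\Sigma=\Omega=1$, and $r$ is the remainder of Section 2.2. Level $n$ vanishes on $|\theta|\le n^{-3}/2$, so

$$
\omega(t)^2\le\sum_{n\in\mathcal N:\ n^{-3}<2t}2n^{-6}\le Ct^2 .
$$

As $|r|\le2$, this proves item 1.

On level $n$, which has probability at most $2\pi_n$, we have $|\partial_\theta^lr|\le C_ln^2\delta^{-l}$. Item 2 follows because, for $p<1$,

$$
\sum_{n\in\mathcal N}\frac{\log n}{\sqrt n}\big(\sqrt n\log^{3/2}n\big)^p<\infty .
$$

### 5.3. The Trajectory

Let $n\to\infty$ along $\mathcal N$. Call an observation *marked* if its label lies in $\mathcal A_n$. With probability tending to one, the sample has these properties:

- It contains neither $*_n$ nor a label of a higher level.
- It contains between $n\pi_n/2$ and $2n\pi_n$ marked observations, with distinct labels.
- The mean of its signs, which is $\hat\theta\in n^{-1}\mathbb Z$, satisfies $|\hat\theta|\le n^{-1/3}$.

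These follow from union bounds and Chebyshev's inequality. Fix such a sample. All lower levels vanish on $[-n^{-1/4},n^{-1/4}]$, and level $n$ vanishes near $n^{-1}\mathbb Z$. This proves item 3.

For item 4, first run the algorithm with the lower-level remainders set to zero. If $r_l$ is the remainder used at step $l$, then

$$
y_k-z_k=n^{-1/2}\sum_{l<k}(1-1/n)^{k-1-l}\,r_l.\tag{11}
$$

Only marked draws contribute, and there are $O_P(\sqrt n\log n)$ of them. Thus $\max_k|\theta_k|\le n^{-1/4}$ with probability tending to one. On this event, the run agrees with the actual algorithm.

Write $\zeta_k$ for the Gaussian term in (1). Since $\beta_n\ge n\delta^{-2}$, its standard deviation is at most $\sqrt2\,\delta/n$. Hence $\max_{k<\alpha}|\zeta_k|\le\delta/K$ with probability tending to one.

Call a time $k$ *active* if $\theta_k$ lies in an active cell. Activity is determined before the next index is drawn. The indices drawn at successive active times are therefore independent and uniform, after padding with independent indices if necessary. Put $\alpha'=\lfloor\alpha/6\rfloor$. With probability tending to one, this sequence has three further properties.

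- **(E1)** Among its first $\alpha$ terms, every block of $K/3$ consecutive terms contains a marked observation. Failure has probability at most $\alpha(1-\pi_n/2)^{K/3}\le\alpha n^{-2}$.
- **(E2)** Its first $\alpha'$ terms contain $V$ distinct marked observations. Indeed, until $V$ have appeared, a new one appears with probability at least $\pi_n/4$ at each draw, and $\alpha'\pi_n/V\to\infty$.
- **(E3)** At least $\alpha'V/(2n)$ of the next $\alpha'$ terms belong to the first $V$ distinct marked observations. Given (E2), this count is binomial with mean $\alpha'V/n\to\infty$.

We now argue deterministically on the intersection of all these events.

**Step 1: the two kinds of update.** Call $k$ a *reset* if it is active and the observation drawn is marked. At every other time,

$$
\theta_{k+1}=T_s(\theta_k)+\zeta_k.\tag{12}
$$

Call $k$ *tracked with memory $S$* if $\theta_k$ is within $\delta$ of some $T_{\mathbf s}c(S,g)$. Then $\theta_k$ lies in a cell $J$ with $S_J=S$, and $\chi_J(\theta_k)=1$ if this cell is active. By (9), a reset with label $a$ at such a time gives

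$$
\theta_{k+1}=T_s\big(c(S^a,g')\big)+\zeta_k\qquad\text{for some }g'\in\mathcal G.\tag{13}
$$

A reset therefore updates the memory and erases the accumulated noise.

**Step 2: three consecutive tracked times cannot all be inactive.** At a tracked inactive time, $\theta_k$ is within $n^{-3}$ of some $i/n$ with $|i|\le n^{3/4}+1$. By (12), $\theta_{k+1}$ is within $2n^{-3}$ of $(i\pm1)/n-i/n^2$.

If $k+1$ is also tracked and inactive, then $|i|/n^2<3n^{-3}$, so $i=0$. The lattice point nearest to $\theta_{k+1}$ is then $\pm1/n$. The same argument shows that $k+2$ cannot be tracked and inactive.

**Step 3: every time before $\alpha$ is tracked.** Initially, $\theta_0=c(\varnothing,\hat\theta)$. Start either at time $0$ or just after a tracked reset. By (12), (13) and the bound on $\zeta_k$, the next $K$ times are tracked up to and including the first reset among them.

Suppose that all $K$ times precede $\alpha$ and none is a reset. By Step 2 they include at least $K/3$ active times, which contradicts (E1). The claim follows by induction over the resets. By (13), the memory always consists of the first distinct marked labels drawn at active times, up to a total of $V$.

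**Step 4: the pushes accumulate.** By Steps 2 and 3, at least $2\alpha'$ times before $\alpha$ are active. By (E2) and (E3), at least $\alpha'V/(2n)$ steps draw a label that is already in memory. At these steps, (10) gives $r_l\ge1/2$. At all other steps, $r_l\ge-3n^{-6}$. Equation (11) now yields

$$
Y_m-\mathcal Z_m\ge\frac{e^{-2m}}{2\sqrt n}\cdot\frac{\alpha'V}{2n}-3mn^{-5}\ge c_m\kappa_n
$$

for large $n$. This completes the proof of Proposition 5.1. ∎

## Appendix A: Proofs of the Results from Section 2

*Proof of Lemma 2.1.* The linear chain satisfies

$$
\mathcal Z_t=y_0+\int_0^{h\lfloor t/h\rfloor}(\Delta_n-\Sigma\mathcal Z_s)\,ds+U_{\lfloor t/h\rfloor}.
$$

For any coupling of $U$ and $W$, Gronwall's inequality gives

$$
\|\mathcal Z\|\le C\big(|y_0|+|\Delta_n|+\max_k|U_k|\big),\tag{14}
$$

$$
\|\mathcal Z-Z\|\le C\sup_t|U_{\lfloor t/h\rfloor}-A^{1/2}W_t|+Ch(|\Delta_n|+\|\mathcal Z\|).\tag{15}
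$$

Given the data, $U$ is a centered random walk with step covariance $hA_n$. Here $A_n=\hat\Omega_n+2\tau_nI$, and $\hat\Omega_n$ is the empirical covariance of the $\psi(0,X_i)$. Doob's inequality and (14) give $Q=O_P(1)$.

By the strong law, almost surely $A_n\to A$ and the conditional Lindeberg condition holds. Donsker's theorem for triangular arrays and Skorokhod's representation give couplings for which the supremum in (15) tends to zero in conditional probability. This proves the first assertion.

Now let $\psi(0,\cdot)$ be bounded and $\tau_n=\tau>0$. The exponential maximal inequality gives $\mathbb P^X(\max_k|U_k|>x)\le Ce^{-x^2/C}$. With (14), this proves the moment and tail bounds.

For the rate we use the following theorem of Götze and Zaitsev (2009). For $q\ge2$, a centered random walk in $\mathbb R^d$ with $\alpha$ steps distributed as $\zeta$, where $\operatorname{Cov}\zeta=I$, can be coupled with a standard Gaussian walk so that their maximal distance has $q$th moment at most $C_{q,d}\,\alpha\,\mathbb E|\zeta|^q$.

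Apply it to $(hA_n)^{-1/2}U_k$, whose steps have uniformly bounded $q$th moments. We also have $A_n^{1/2}-A^{1/2}=O_P(n^{-1/2})$, and the Brownian oscillation between grid points has expectation $O(\sqrt{\log n/n})$. The right side of (15) therefore has conditional expectation $O_P(n^{-1/2+1/q})$. Take $q$ large. ∎

*Proof of Lemma 2.2.* Subtracting the recursions gives

$$
\tilde y_k-z_k=-h\Sigma\sum_{l<k}(\tilde y_l-z_l)+\sum_{l<k}\frac1{\sqrt n}\sum_{j=1}^b\tilde r(\tilde y_l,X_{I(l,j)}).
$$

In the last sum, the term $l=0$ is bounded by $b\epsilon$. Every other term has conditional mean $h\rho(\tilde y_l)$ and conditional total variance at most $hv(\tilde y_l)$. The inequalities of Doob and Gronwall give the first bound.

The chains $y$ and $\tilde y$ agree unless $\tilde y$ leaves $B_R$ or a step draws an observation counted by $N(\tilde y_k)$. The first event requires $\|\mathcal Z\|>R/2$ or $\|\tilde Y-\mathcal Z\|>R/2$. The second has probability at most $hN(y_0)+\nu(N)$. Markov's inequality gives the second bound.

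Finally,

$$
d_{BW}(Y,Z)\le2\,\mathbb P^X(Y\ne\tilde Y)+C\mathcal E+d_{BW}(\mathcal Z,Z),\tag{16}
$$

and $\mathbb P^X(\|\mathcal Z\|>R/2)\le2Q/R$. Let $n\to\infty$ and then $R\to\infty$. ∎

## Appendix B: Proof of Theorem 3.4

### B.1. The Upper Bound

Take $R=\log n$ and $\epsilon=\bar r/\sqrt n$, with $\bar r$ as in Section 4.3. Then $N=0$ and $|\mathbb E\rho(y)|\le C|y|^2/\sqrt n$. By (6),

$$
\|\rho(y)\|_{L^q(\mathbb P)}+\|v(y)\|_{L^q(\mathbb P)}^{1/2}\le C_q\,n^{-\gamma/2}(1+|y|).\tag{17}
$$

Thus $e_n=O_P(n^{-\gamma/2}\log^2n)$, and (5) gives the same bound for $\mathcal E$.

To remove the logarithm, put $\varpi(y)=(1+|y|)^3$. Splitting according to whether $\|\tilde Y-\mathcal Z\|\le1$ gives

$$
\nu(\varpi^2\mathbf 1_{B_R})\le m\,\mathbb E^X(2+\|\mathcal Z\|)^6+C(1+R)^6\mathcal E=O_P(1).
$$

By the Cauchy–Schwarz inequality and (4), simultaneously for all $f$ supported in $B_R$,

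$$
\nu(|f|)\le\nu(\varpi^2\mathbf 1_{B_R})^{1/2}\,\nu(|f|^2/\varpi^2)^{1/2}\le O_P(1)\,\|f/\varpi\|_{2d}.\tag{18}
$$

By (17), $\|\rho/\varpi\|_{2d}=O_P(n^{-\gamma/2})$ and $\|v/\varpi\|_{2d}=O_P(n^{-\gamma})$. Hence $\mathcal E=O_P(n^{-\gamma/2})$. Since $R\to\infty$, Lemmas 2.1 and 2.2 give

$$
\mathbb P^X(Y\ne\tilde Y)=o_P(n^{-\gamma/2}).\tag{19}
$$

Part (a) follows from (16). ∎

### B.2. The Lower Bound

Keep the same $R$ and $\epsilon$. For a characteristic function $\varphi$, set

$$
\Psi(\varphi)=|\varphi(2)|-|\varphi(1)|^4 .
$$

This quantity is unchanged by translations of the law, vanishes for every Gaussian law, and is Lipschitz in $(\varphi(1),\varphi(2))$. By (19), it suffices to prove that $n^{\gamma/2}\Psi(\varphi_\alpha)$ has a nondegenerate centered normal limit, where $\varphi_\alpha$ is the conditional characteristic function of $\tilde y_\alpha-\hat y$.

**Step 1: the limit of the drift error.** Let $\rho'=n^{\gamma/2}\rho$, viewed in $\mathcal H=L^2(\varpi^{-2}dy)$. Its mean tends to zero in $\mathcal H$. Its centered part is a sum of independent terms uniformly bounded by $Cn^{(\gamma-1)/2}$.

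By Assumption 3, its covariance converges pointwise to

$$
\tfrac12c_\star\big(|y|^{2\gamma}+|y'|^{2\gamma}-|y-y'|^{2\gamma}\big),
$$

the covariance of a two-sided fractional Brownian motion $\mathbb B$. By (17), it is dominated by $C(1+|y|)(1+|y'|)$. For fixed $y$ and $\theta=y/\sqrt n$,

$$
\operatorname{Cov}(\Delta_n,\rho'(y))=\tfrac12n^{\gamma/2}\{\operatorname{Var}\psi(\theta,X)-\Omega-\operatorname{Var}r(\theta,X)\}\to0 .
$$

Lindeberg's theorem gives joint convergence of $\Delta_n$ and any finite set of coordinates of $\rho'$ in an orthonormal basis. The second moments of these coordinates converge, as does $\mathbb E\|\rho'\|_{\mathcal H}^2$, to those of $\mathbb B$. This gives tightness. Therefore

$$
(\hat y,\rho')\Rightarrow(\hat y_\infty,\mathbb B)\quad\text{in }\mathbb R\times\mathcal H,\tag{20}
$$

with independent components in the limit.

**Step 2: expansion of the characteristic function.** Put $x_k=\tilde y_k-\hat y$. Then

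$$
x_{k+1}=(1-h\Sigma)x_k+h\rho(\tilde y_k)+D_k+\sqrt{2h\tau}\,\xi_k .
$$

Both $h\rho$ and the martingale difference $D_k$ are bounded by $C/\sqrt n$. The conditional variance of $D_k$ is $h\Omega_n(\tilde y_k)$, where $\Omega_n(y)$ is the empirical variance of $\psi(0,X_i)+\tilde r(y,X_i)$.

Assumption 3 gives $\|\Omega_n(y)-\Omega\|_{L^2(\mathbb P)}\le Cn^{-1/2}(1+|y|)$. Applying (18) to $\Omega_n-\Omega_n(0)$, which is supported in $B_R$, we obtain $\nu(|\Omega_n-\Omega|)=O_P(n^{-1/2})$.

Define

$$
u_k=u(1-h\Sigma)^{\alpha-k},\qquad 
q_k=\exp\Big(-\frac{hA}2\sum_{l=k+1}^\alpha u_l^2\Big),\qquad 
\varphi_k(u)=q_k\,\mathbb E^Xe^{iu_kx_k}.
$$

For $u\in\{1,2\}$, Taylor's formula shows that the conditional expectation of $q_{k+1}e^{iu_{k+1}x_{k+1}}$, given the data and the past, is

$$
q_ke^{iu_kx_k}\{1+ihu_{k+1}\rho(\tilde y_k)\}
+O\big(n^{-1/2}h|\rho(\tilde y_k)|+h|\Omega_n(\tilde y_k)-\Omega|+n^{-3/2}\big).
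$$

Sum over $k$, noting that the term $k=0$ contributes $O(n^{-1/2})$. This gives

$$
n^{\gamma/2}\{\varphi_\alpha(u)-\varphi_0(u)\}=\Lambda_{n,u}(\rho')+o_P(1),\tag{21}
$$

where

$$
\Lambda_{n,u}(f)=ih\sum_{k=1}^{\alpha-1}u_{k+1}q_k\,\mathbb E^X[e^{iu_kx_k}f(\tilde y_k)].
$$

**Step 3: passage to the limit.** Let $Z^0$ solve $dZ^0=-\Sigma Z^0dt+\sqrt A\,dW$ with $Z^0_0=0$. Define a kernel $k_u$ by

$$
\int k_uf=iu\int_0^me^{-\Sigma(m-t)}\,\mathbb E[e^{iuZ^0_m}f(Z^0_t)]\,dt .
$$

It is dominated by $|u|$ times the expected occupation density of $Z^0$, so it is bounded and has Gaussian tails. Thus $(a,f)\mapsto\int k_u(y-a)f(y)\,dy$ is continuous on $\mathbb R\times\mathcal H$.

For fixed $f\in C_c^1$, the sum $\Lambda_{n,u}(f)$ is, up to $O_P(h)$, the expectation of a bounded Lipschitz functional of $\tilde Y$. The bounds on this functional are uniform in $\hat y$. Part (a) and $x_0=o_P(1)$ therefore imply

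$$
\Lambda_{n,u}(f)=\int k_u(y-\hat y)f(y)\,dy+o_P(1).\tag{22}
$$

By (18), both linear functionals in (22) have $\mathcal H$-norm $O_P(1)$ on functions supported in $B_R$. By tightness, $\rho'$ can be approximated to any accuracy, with arbitrarily high probability, from a fixed finite subset of $C_c^1$. Hence (22) also holds for $f=\rho'$.

The function $\varphi_0$ is a Gaussian characteristic function, so $\Psi(\varphi_0)=0$. It converges in probability to the positive function $\varphi^0(u)=\mathbb Ee^{iuZ^0_m}$. The delta method and (20)–(22) now give

$$
n^{\gamma/2}\Psi(\varphi_\alpha)\Rightarrow\int \bar k(y-\hat y_\infty)\,\mathbb B(y)\,dy,\qquad 
\bar k=\operatorname{Re}\{k_2-4\varphi^0(1)^3k_1\}.\tag{23}
$$

**Step 4: nondegeneracy.** Let $c_t=\operatorname{Cov}(Z^0_t,Z^0_m)$, which is positive for $t>0$. For a polynomial $f$,

$$
\mathbb E[e^{iuZ^0_m}f(Z^0_t)]=\varphi^0(u)\,\mathbb Ef(Z^0_t+iuc_t).
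$$

Take $f=1$ and $f(y)=y^3$, and use $\varphi^0(2)=\varphi^0(1)^4$. We obtain

$$
\int \bar k=0,\qquad \int y^3\bar k(y)\,dy=12\,\varphi^0(2)\int_0^me^{-\Sigma(m-t)}c_t^3\,dt>0 .
$$

Since $\int \bar k=0$ and $\mathbb B$ has stationary increments, the conditional law of the limit in (23) does not depend on $\hat y_\infty$. It is centered normal. By the spectral representation of $\mathbb B$, its variance is a positive multiple of

$$
\int\Big|\int e^{i\lambda y}\bar k(y)\,dy\Big|^2\,|\lambda|^{-1-2\gamma}\,d\lambda .
$$

This is positive because $\bar k\not\equiv0$. ∎
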